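# A Sharp Threshold on the Initialization Scale for Learning Structured Data via Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Liang proved that stochastic gradient descent (SGD) on a two-layer ReLU network of large width $m$ learns any mixture of $\delta$-separated clusters in polynomial time, when the hidden weights start at scale $m^{-1/2}$. We determine how far this scale can be reduced. Their guarantee persists down to $\delta^{-2}/m$, up to logarithms and a polynomial in the number of clusters. At scale $\delta^{-\alpha}/m$, for any fixed $0<\alpha<2$, there is a mixture on which SGD keeps constant test error for $\exp(\delta^{-\Omega(1)})$ iterations. The same mixture works for all batch sizes and all large widths, so no further overparameterization repairs the failure.

## 1 Introduction

Many guarantees for training neural networks rest on a coupling. If the random initial weights are large compared with the updates, few activation patterns change, and the network follows a convex model. Li and Liang [1] used this idea to show that SGD learns classes made of well-separated clusters. They initialize at scale $\sigma=m^{-1/2}$, and they stress that the scale must be chosen with care.

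It is not clear whether a smaller scale harms the algorithm or only its analysis. Their model gives a specific reason for optimism. The top layer is Gaussian and fixed, and each neuron moves at a speed proportional to its output weight. A very wide network therefore always has a reserve of slow neurons that are still near their random starting points. Whenever training stalls, this reserve supplies fresh features.

This paper shows that the reserve does not help. The relevant quantity is $S=\sigma m$, and its critical order is $\delta^{-2}$. Above this order, SGD learns every mixture in polynomial time. Below it by a power of $\delta$, SGD can take $\exp(S^{\Omega(1)})$ steps, however wide the network is.

The hard mixture consists of concentric rings with alternating labels. A linear classifier can learn the rings one at a time, from the outside in, at geometrically increasing times. The outermost unlearned ring drives the decision boundaries of neurons of one sign away from the inner rings, and the next ring does the same for the other sign. Each generation of slow neurons is thus removed soon after it begins to move, and the network remains almost linear on the data it has yet to learn.

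## 2 Related Work

**Coupling and the scale of initialization.** The coupling of [1] is closely related to the neural tangent kernel [2]. Chizat, Oyallon and Bach [3] identified the scale of the model as the cause of this behavior. Boix-Adserà and Littwin [4] found the scale at which the linearization stays accurate for the square loss. Our question is when learning itself fails.

**Amount of overparameterization.** Ji and Telgarsky [5] obtained polylogarithmic width under a kernel margin assumption. The dependence on the margin was improved by changing the initialization [6] and by training both layers [7]. The width lower bounds in [5, 6] concern what a narrow network or its linearization can represent, so they do not apply to wide networks. Our positive result adapts the argument of [5] and the descent argument of [1]. The main contribution is the matching lower bound.

**Failure of gradient methods.** Holzmüller and Steinwart [8] showed that training can end at a linear fit because the kinks of the neurons never reach the data. The closest work is by Boursier and Flammarion [9], building on the early alignment described in [10]. They give a three-point regression problem on which gradient flow from a sufficiently small initialization fails at every width. The idea that training can destroy the diversity of neuron directions appears there. Their initialization excludes slow neurons, and they do not locate a threshold in terms of the separation. We handle a continuum of speeds and reach the boundary of the regime in which learning is guaranteed.

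## 3 Problem Setup

As in [1], the network has outputs
$$f_i(x)=\sum_{r=1}^m a_{i,r}\,\mathrm{ReLU}\langle w_r,x\rangle,\qquad i\in[k],\quad k\ge2.$$

**Assumptions about the data.** Each class of the distribution $\mathcal D$ is a mixture of at most $l$ components.

- **(A1)** (Separability) Points $x,x'$ from different classes satisfy $\|x\pm x'\|\ge\delta$. Each component has diameter at most $\delta/(8l)$.
- **(A2)** (Normalization) Every input has norm one.

Only $\|x-x'\|\ge\delta$ is stated in [1], but the proof there also uses separation from $-x'$. Some such condition is needed because $f(x)-f(-x)$ is linear in $x$. Including it strengthens our lower bound.

**Assumptions about the learning process.** We let the scale vary.

- **(A3)** (Random initialization) Independently, $a_{i,r}\sim\mathcal N(0,1)$ and $w_r^{(0)}=\sigma g_r$ with $g_r\sim\mathcal N(0,I)$, where $\sigma\le m^{-1/2}$.

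Only the $w_r$ are trained. Each step draws $B$ fresh examples and takes a gradient step of size $\eta$ on their average cross-entropy loss, with $\mathrm{ReLU}'(0)=1$. Write
$$S=\sigma m,\qquad \bar\eta=\eta m.$$
The condition on $\sigma$ is then $m\ge S^2$. We call $\tau=\bar\eta t$ the *time* of step $t$.

## 4 Main Result

**Theorem 4.1 (Lower bound).** *Fix $\zeta\in(0,1/5]$, let $S$ be sufficiently large, and put $K=\lfloor S^{\zeta/100}\rfloor$. There is a two-class distribution satisfying (A1) and (A2), whose components are single points, with*
$$l\le S^{\zeta},\qquad \delta\ge S^{-1/2-\zeta},$$
*and with the following property. Take any $m\ge S^2$, $\sigma=S/m$, any $B\ge1$, and any $\bar\eta\le S^{-\zeta}$. With probability at least $0.99$:*

1. *the population loss is at least $1/15$ at every step with $\tau\le e^K$;*
2. *the test error is at least $1/15$ at every step with $S^{1+\zeta}\le\tau\le e^K$.*

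**Theorem 4.2 (Upper bound).** *There is an absolute constant $C$ for which the following holds. Assume (A1)–(A3). Let $\varepsilon,p\in(0,1/2)$, let $B,\tau\ge1$, and put $\Lambda=C\log(B\tau/p)$. Suppose*
$$S\ge \frac{C(kl)^3\Lambda}{\delta^2},\qquad \tau\ge\frac{C(kl\Lambda)^2}{\delta\varepsilon}.$$
*After $T=\lceil\tau^4\rceil$ steps with $\bar\eta=\tau/T$, the test error is at most $\varepsilon$ with probability at least $1-p$.*

To compare the theorems, take $\sigma=\delta^{-\alpha}/m$ with $0<\alpha<2$, and choose $\zeta$ so that $\alpha(1/2+\zeta)\le1$. The hard distribution is then $\delta$-separated, and training on it takes $\exp(\delta^{-\Omega(1)})$ steps. Since $\zeta$ can be arbitrarily small, a larger polynomial in $k$ and $l$ cannot lower the exponent $2$ in Theorem 4.2.

The restriction on $\bar\eta$ includes the polynomially small learning rates of [1] and of Theorem 4.2. The lower bound is superpolynomial in $1/\delta$ as soon as $S$ exceeds a sufficiently large power of $\log(1/\delta)$. We make no such claim for bounded $S$.

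## 5 Intuition and Proof Sketch for a Simplified Case

Suppose the data lie in a patch of radius $\omega$. About an $\omega$ fraction of the neurons have their boundary in the patch, and each contributes about $\sigma\omega$ to the output there. Unless their slopes grow, the network is linear on the patch up to $m\omega\cdot\sigma\omega=S\omega^2$. This explains the threshold. The difficulty is to keep the slopes from growing for an exponentially long time, while the loss remains large.

**The distribution.** Let $n=K^3$, and let $e_0,e_\circ,e_*,e_1,\dots,e_n$ be an orthonormal basis. Use labels $\pm1$, and set
$$\omega=S^{-1/2}K^{-20},\quad \delta_0=\omega K^{-8},\quad y_j=(-1)^j,\quad c_j=2-\frac jK,\quad \rho_j=\omega K^{-30j}.$$

- There are two *hubs* $z_y=e_0+y\delta_0e_\circ$, with labels $y=\pm1$.
- For $j\in[K]$, *ring $j$* has label $-y_j$ and consists of the $2n$ points
$$z_{y_j}\pm c_j\omega e_a-y_j\rho_je_*,\qquad a\in[n].$$

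Ring $j$ has mass $p_j=c_j/(20K)$, spread uniformly. The rings have total mass $3/40-o(1)$. The hubs share the remainder equally, so each has mass $P=37/80+o(1)$. Finally, all points are normalized.

The small offsets along $e_*$ act as a clock. The weight in that direction only grows. It eventually gives ring $1$ a large margin, then ring $2$, and so on.

### 5.1 A Simplified Case: No Noise

For intuition only, assume the following.

- **(S)** Gradients are exact, the network is linear, rings $1,\dots,j-1$ have been learned, and the remaining forces are in equilibrium.

The forces $q_j>q_{j+1}>\cdots$ of the remaining rings are then balanced by the hubs. Consider a neuron of sign $y_j$ that is active at both hubs. Along a ray from the center, it is inactive on some outer rings $j,\dots,i$. That ray changes its preactivation at the center at a rate proportional to
$$q_j-q_{j+1}+\cdots\pm q_i>0.$$
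So its boundary moves outward. The same happens if it is inactive at both hubs. Neurons of the opposite sign move inward, but the next ring expels them.

Expelling a neuron is faster than changing its slope by a factor of roughly $\omega^{-2}$. Consecutive rings are learned at times that differ only by a factor of $K^{60}$. Whatever its speed, a neuron therefore meets a ring that expels it before its slope has changed appreciably. Appendix A proves this for the actual SGD iterates.

## 6 Discussion of Insights from the Analysis

**Coupling.** In the hard example, all but an $o(1)$ fraction of the neurons keep their initial activation on all but an $o(1)$ fraction of the data. A small fraction of changed activations, which is the quantity measured in [1], does not by itself indicate benign training. The few neurons that change are the ones needed to separate nearby classes.

**Implicit regularization vs. structure of the data.** The hard distribution is linearly separable, with an exponentially small margin. It also has an inverse polynomial kernel margin, by Lemma B.1. Below the threshold, SGD pursues the linear solution, and doing so removes the neurons that could form the nonlinear one.

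**Effect of overparameterization.** At the scale of [1] we have $S=\sqrt m$, so widening the network also moves it across the threshold. When $S$ is held fixed, widening does not help on this distribution.

## 7 Conclusion

The guarantee of Li and Liang extends to initializations of order $1/(\delta^2m)$, and the exponent of $\delta$ is optimal. It remains open to determine how the threshold depends on $k$ and $l$. It is also open whether the lower bound extends to bounded $S$, to large learning rates, or to a trained top layer.

## A Proofs for the Lower Bound

The constants $c,C>0$ are absolute. Asymptotics are for $S\to\infty$, uniformly in $m,\eta,B$. We consider only times $\tau\le e^K$. Since $S\ge K^{500}$,
$$\omega\le K^{-250},\qquad S\omega\ge K^{230},\qquad S\omega^2=K^{-40},\qquad \bar\eta\le K^{-100}.$$

Before normalization, oppositely labeled points are at distance at least $2\delta_0$. Normalization changes distances by a factor $1+o(1)$, and all inner products are positive. Thus (A1) holds with $\delta=\delta_0$ and $l\le K^5$.

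By homogeneity we may work with the unnormalized points. Let $F_t=f_1-f_2$ at step $t$, and call $y_xF_t(x)/\|x\|$ the *margin* of $x$. Let $p_x$ be the mass of $x$ and $\hat p_x(t)$ its frequency in batch $t$. Define
$$\psi(u)=\frac1{1+e^u},\qquad \psi_x(t)=\frac{\psi(y_xF_t(x)/\|x\|)}{\|x\|},\qquad \alpha_x(t)=\bar\eta\,\hat p_x(t)\psi_x(t).$$
We call $\alpha_x$ the *push* of $x$. Note that $\sum_x\alpha_x(t)\le\bar\eta$.

Put $b_r=a_{1,r}-a_{2,r}$, $s_r=\operatorname{sign}b_r$, $\pi_r=b_r^2/m$ and $V_r=mw_r/|b_r|$. Then $V_r(0)=Sg_r/|b_r|$, and
$$F_t(x)=\sum_r\pi_rs_r\,\mathrm{ReLU}\langle V_r(t),x\rangle,\qquad
V_r(t+1)=V_r(t)+s_r\sum_xy_x\alpha_x(t)\,1_{\langle V_r(t),x\rangle\ge0}\,x.\tag{1}$$

We compare the network with a linear model. Let $\mathcal A=\{r:\langle g_r,e_0\rangle>0\}$ and $\kappa=\sum_{r\in\mathcal A}\pi_r$, and set
$$U(t)=\sum_{t'<t}\sum_xy_x\alpha_x(t')x,\qquad
\theta(t)=\sum_{r\in\mathcal A}\pi_rs_r\big(V_r(0)+s_rU(t)\big)=\theta(0)+\kappa U(t).$$
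The quantity $M_j=\kappa\rho_j\langle U,e_*\rangle$ is nondecreasing in time. Ring $j$ is *retired* if $M_j>4K$, and *fresh* if $M_j\le K^{-15}$. The hubs and the points of unretired rings are *live*. Rings with $j\ge K/\log K$ are always fresh, and the other rings have total mass $o(1)$.

### A.1 Random Events

Let $\gamma_x(t)\in[-1,1]$ be coefficients determined before batch $t$ is drawn. Write $|I|$ for the duration, in time, of an interval $I$ of steps. With probability at least $1-e^{-K^2}$, every $I$ satisfies
$$\Big|\sum_{t\in I}\sum_x\gamma_x(t)\big(\alpha_x(t)-\bar\eta p_x\psi_x(t)\big)\Big|\le K^{-15}(1+|I|).\tag{2}$$
This follows from the maximal Azuma inequality on blocks of $\lceil1/\bar\eta\rceil$ steps and a union bound over the $O(e^K)$ blocks. We assume (2) for the $\mathrm{poly}(K)$ coefficient families used in Section A.2.

The *drift* of a quantity is its conditional expected increment divided by $\bar\eta$. Suppose a quantity with increments $\sum_x\gamma_x\alpha_x$ has drift at most $-d\le-K^{-10}$ whenever it exceeds some level. By (2), it falls at average rate at least $d/2$ while above that level, up to an additive $K^{-15}$. Once below the level, it never exceeds it by more than $2K^{-15}$.

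For each neuron define
$$g_{r,a}=\langle g_r,e_a\rangle,\qquad g_r^*=\max_{a\in[n]}|g_{r,a}|,\qquad h_r=\frac{S\omega}{|b_r|},\qquad X_r=\langle V_r,z_{s_r}\rangle.$$
Call neuron $r$ *typical* if the following hold.

- $|b_r|\le K$, $\|g_r\|_\infty\le K$ and $g_r^*\ge1$.
- At most $K$ indices $a\in[n]$ have $|g_{r,a}|\le K^{-4}$.
- Inequality (2) holds for the coefficients of $\frac12\operatorname{sign}(X_r(t))\big(X_r(t+1)-X_r(t)\big)$ given by (1), where $\operatorname{sign}0=1$.

The second condition fails with probability at most $\binom nK K^{-4K}\le K^{-K}$. Hence a neuron is atypical with probability at most $e^{-10K}$. A typical neuron has $h_r\ge K^{229}$.

Let $\mathcal P=\{r:|\langle g_r,e_0\rangle|\le5K\omega\}$. With probability $1-o(1)$,
$$\kappa\in[0.9,1.1],\quad \|\theta(0)\|\le K^2,\quad \sum_{r\in\mathcal P}\pi_rh_r\le K^{-38},\quad \sum_{r\text{ atypical}}\pi_r\big(\|V_r(0)\|+e^K\big)\le e^{-K}.\tag{3}$$
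The first bound is Chebyshev's inequality. The other three follow from Markov's inequality. Indeed, $\mathbb E\|\theta(0)\|^2\le2m\sigma^2(n+3)=O(K^3)$, the third quantity has mean $O(KS\omega^2)$, and the fourth has mean $O(e^{-4K})$ by Cauchy–Schwarz.

From now on we argue deterministically on these events. We prove the following statement by induction on $t$.

> **(H$_t$)** Every live point satisfies $\big|F_t(x)/\|x\|-\langle\theta(t),x\rangle\big|\le K^{-30}$. Every retired point has margin at least $3K$.

Assume it holds at all steps before $t$. Lemmas A.1–A.4 concern the trajectory up to step $t$. The pushes made by retired points total at most $e^{-2K}$.

### A.2 The Linear Model

Write $\beta=\langle\theta,e_0\rangle$, $\mu=\delta_0\langle\theta,e_\circ\rangle$ and $\chi_a=\omega\langle\theta,e_a\rangle$. Up to $O(K^{-30})$, the hub $z_y$ has margin $\mu+y\beta$, and the points of a live ring $j$ have margins
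$$-(\mu+y_j\beta)\mp y_jc_j\chi_a+M_j.\tag{4}$$

**Lemma A.1.** *At all times, $|\chi_a|\le2/K$, $|\mu|\le4$ and $|\beta|\le2K^2$. Moreover, $|\beta|\le0.2$ for $\tau\ge K^3$, and $\mu\ge1$ for $\tau\ge K\delta_0^{-2}$.*

*Proof.* We argue up to the first violation. Let $N_y$ be the push of $z_y$ minus the total push of the rings centered at $z_y$. The increments of $\beta$ and $\mu$ are $\kappa(N_+-N_-)$ and $\kappa\delta_0^2(N_++N_-)$. By (4), the conditional mean of $N_y/\bar\eta$ is $\Gamma(\mu+y\beta)+o(1)$, where
$$\Gamma(u)=\tfrac{37}{80}\psi(u)-\tfrac3{80}\psi(-u).$$
This function is strictly decreasing and vanishes at $\log(37/3)\in(2.5,2.6)$.

Until time $K^3$, both $\mu$ and $\chi_a$ are $O(\omega K^2)$. Whenever $|\beta|\ge0.1$, the drift of $\beta$ points toward zero and has magnitude at least $c$. This proves the claims about $\beta$.

After time $K^3$, the drift of $\mu/\delta_0^2$ is at least $c$ if $\mu\le2$, and at most $-c$ if $\mu\ge3$. This proves the claims about $\mu$.

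Suppose $\chi_a\ge1/K$ after time $K^3$. The two points of a ring on axis $a$ have equal masses and norms. By (4), each live pair contributes a nonpositive drift to $\chi_a/\omega^2$, and each fresh pair contributes at most $-cp_j/(Kn)$. Retired pairs contribute $O(e^{-3K})$ in total. The drift is therefore at most $-cK^{-4}$. The case $\chi_a\le-1/K$ is symmetric. ∎

Let $T_j=K^{-16}\rho_j^{-2}$, so that $T_1=K^{44}\omega^{-2}$ and $T_{j+1}=K^{60}T_j$. Let $I_j$ be the set of steps with time in $[T_j/2,T_j)$.

**Lemma A.2.** *During $I_j$, all rings $i<j$ are retired and all rings $i\ge j$ are fresh. The total push of ring $j$ never exceeds $5K^{17}T_j$.*

*Proof.* The quantity $u=\kappa\langle U,e_*\rangle$ gains $\kappa\rho_i$ per unit push of ring $i$. Rings $i<j$ are retired once $u>4K/\rho_{j-1}$. Hence
$$u\le4K/\rho_{j-1}+1+2\rho_j\tau,$$
with the first term absent for $j=1$. This gives $M_j\le K^{-15}$ for $\tau\le T_j$.

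Between times $K^3$ and $T_j$, the points of ring $j$ have $\psi_x\ge c$. By (2), their total push up to time $T_j/2$ is at least $cT_j/K$. For $j\ge2$, it follows that
$$M_{j-1}\ge c\rho_{j-1}\rho_jT_j/K=cK^{13}>4K.$$
Finally, each unit push of ring $j$ raises $M_j$ by $\kappa\rho_j^2$, which gives the last claim. ∎

Fix $j$ such that $I_j$ is complete by step $t$. In particular, $j\le K/\log K$. Let $R_y$ be the mass of the rings $i\ge j$ centered at $z_y$. Define $\psi_x^*=R_y/(P+R_y)$ at $z_y$, and $\psi_x^*=P/(P+R_y)$ on those rings. The equilibrium force of ring $i$ is
$$q_i=p_i\,\frac{P}{P+R_{y_i}}.$$
The force $P\psi^*_{z_y}$ of a hub equals the sum of the forces of its rings.

**Lemma A.3.** *We have $q_i-q_{i+1}\ge cK^{-2}$ for $j\le i<K$, and*
$$\sum_{t'\in I_j}\bar\eta\sum_{x\text{ live}}p_x|\psi_x(t')-\psi_x^*|\le K^{-7}|I_j|.$$

*Proof.* Since the $p_i$ decrease, $|R_+-R_-|\le p_j\le1/(10K)$. The two factors $P/(P+R_y)$ therefore have ratio at most $1+1/(4K)$. As $p_i/p_{i+1}\ge1+1/(2K)$, the first claim follows.

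Let $\vartheta$ be the projection of $\theta$ orthogonal to $e_*$. Define $\vartheta^*\in\operatorname{span}(e_0,e_\circ)$ by $y\langle\vartheta^*,z_y\rangle=\log(P/R_y)$. Then $\psi_x^*=\psi(y_x\langle\vartheta^*,x\rangle)$, and $\sum_{x\text{ live}}p_x\psi_x^*y_xx$ is parallel to $e_*$.

Put $d_x=y_x\langle\vartheta-\vartheta^*,x\rangle$. During $I_j$, Lemma A.1 gives $d_x=O(1)$ and $\|\vartheta-\vartheta^*\|^2=O(\delta_0^{-2})$. By Lemma A.2, every live point has
$$\psi_x=\psi(y_x\langle\vartheta,x\rangle)+O(K^{-15}).$$
Since $\psi$ is decreasing and $1$-Lipschitz, the drift of $\|\vartheta-\vartheta^*\|^2$ is
$$2\kappa\sum_{x\text{ live}}p_x(\psi_x-\psi_x^*)d_x+O(\bar\eta+e^{-3K})
\le-\sum_{x\text{ live}}p_x(\psi_x-\psi_x^*)^2+O(K^{-15}).$$
Sum over $I_j$, using (2) with the coefficients $d_x/C$ truncated to $[-1,1]$. Since $\delta_0^{-2}/|I_j|=O(K^{-28})$, the time average of the last sum of squares is $O(K^{-15})$. Cauchy–Schwarz finishes the proof. ∎

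### A.3 Neurons Leave Before Their Slopes Change

**Lemma A.4.** *Every typical neuron satisfies, at all times and for all $a\in[n]$,*
$$\omega|\langle V_r-V_r(0),e_a\rangle|\le h_rK^{-8},\qquad \delta_0|\langle V_r-V_r(0),e_\circ\rangle|\le h_rK^{-8}.\tag{5}$$

*Proof.* Drop the index $r$. For a live ring $i$, equation (1) gives
$$\rho_i|\langle V,e_*\rangle|\le hK^{-29}+5K.$$
So, whenever (5) holds, both hubs have preactivation $X+O(hK^{-7})$. The points of a live ring $i$ have preactivations
$$X\pm c_ihg_a+O(hK^{-7}).\tag{6}$$

Extend the formulas for $y_j$ and $T_j$ to all positive integers. Let $j$ be the least index with $y_j=s$ and $T_j\ge K^7h$. Then $T_j\le\max(T_2,K^{127}h)$, so
$$\omega^2K^{17}T_j\le K^{121}+\omega^2K^{144}h\le hK^{-10}.\tag{7}$$
The left sides of (5) grow by at most $2\omega^2$ per unit time. Hence (5) holds, with bound $O(hK^{-10})$, until the end of $I_j$. We may therefore assume that $I_j$ is complete by step $t$.

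*The neuron leaves.* We claim that at some step of $I_j$,
$$|X|>hg^*\Big(c_j-\frac1{4K}\Big).\tag{8}$$
Suppose not. Let $\nu_i$ be the fraction of ring $i$ on which the neuron is active. With the equilibrium forces, the drift of $X$ would be, up to $O(\delta_0^2)$,
$$v=\sum_{i\ge j}(-1)^{i-j}q_i\big(1_{\langle V,z_{y_i}\rangle\ge0}-\nu_i\big).$$
We show that $\operatorname{sign}(X)\,v\ge cK^{-5}$.

First let $X\ge0$. A *ray* is a choice of $a$ and of the sign in (6), and it contains one point from each ring. The hub $z_s$ is active. Treating the other hub as active can only decrease $v$, so
$$v\ge\frac1{2n}\sum_{\text{rays}}\ \sum_{i\ge j}(-1)^{i-j}q_i\,1_{\text{the point of ring }i\text{ is inactive}}.\tag{9}$$

- Suppose $X\ge hK^{-4}/2$. A ray with an inactive point has $\pm g_a\le-K^{-4}/5$. Consecutive main terms in (6) then differ by at least $hK^{-5}/5$, which dominates the errors. Its inactive points thus form an initial segment $j,\dots,i$, and its inner sum is at least $q_j-q_{j+1}$. Since (8) fails, the ray with $\pm g_a=-g^*$ has an inactive point. Hence $v\ge cK^{-2}/n$.
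- Suppose $X<hK^{-4}/2$. On each axis with $|g_a|>K^{-4}$, one ray is entirely active and the other entirely inactive. The inactive ray contributes the full alternating sum, which is at least $c/K$ by Lemma A.3. At most $2K$ rays remain, and each contributes at least $-1$. Hence $v\ge c/K-K/n\ge c'/K$.

For $X<0$, inequality (9) holds for $-v$ with "active" in place of "inactive", and the same argument applies.

Now sum the inequality
$$|X(t'+1)|-|X(t')|\ge\operatorname{sign}(X(t'))\big(X(t'+1)-X(t')\big)$$
over $I_j$. By Lemma A.3 and the third condition of typicality, $|X|$ increases by at least $cK^{-5}|I_j|\ge c'K^2h$. This contradicts $|X|\le2Kh$, and proves (8).

*The neuron does not return.* Start from a step at which (8) holds. Consider the later steps for as long as (5) holds and
$$|X|\ge hg^*\Big(c_j-\frac1{2K}\Big).\tag{10}$$
The sign of $X$ is constant on these steps. By (6), both hubs and all live rings $i>j$ have the activation indicated by that sign. Rings $i<j$ are retired. The change in $V$ is therefore $1_{X>0}\,s\,\Delta U$, plus a correction from ring $j$, plus a vector of norm $O(e^{-2K})$.

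Ring $j$ has label $-s$. If $X>0$, its correction consists of omitted downward pushes. If $X<0$, it consists of downward pushes. In both cases it moves $X$ away from zero. By Lemma A.1, $|X|$ thus stays above its starting value minus $O(1)$, and (10) cannot fail.

By Lemmas A.1 and A.2, the left sides of (5) increase by at most $O(1+\omega^2K^{17}T_j)$. This is $O(hK^{-10})$ by (7), so (5) cannot fail either. ∎

### A.4 Coupling with the Linear Model

We now prove (H$_t$). For a live point $x$, the difference $F_t(x)-\langle\theta(t),x\rangle$ equals $\sum_r\pi_rs_rD_r$, where
$$D_r=\mathrm{ReLU}\langle V_r(t),x\rangle-1_{r\in\mathcal A}\langle V_r(0)+s_rU(t),x\rangle.$$
By (6), the live preactivations of a typical neuron are within $3Kh_r$ of $X_r$. While $X_r>3Kh_r$, the neuron therefore moves with $s_rU$. While $X_r<-3Kh_r$, it does not move. Both statements hold up to retired pushes. By Lemma A.1, $X_r$ changes by only $O(K^2)$ over any such stretch. There are three cases.

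- A typical neuron outside $\mathcal P$ starts with $|X_r|\ge4Kh_r$ and keeps its activation on all live points. Thus $D_r=O(e^{-2K})$ if $r\in\mathcal A$, and $D_r=0$ otherwise.
- A typical neuron in $\mathcal P$ always has $X_r\le6Kh_r$. Thus $D_r=O(Kh_r)$.
- An atypical neuron has $D_r=O(\|V_r(0)\|+e^K)$.

By (3), the weighted sum is $O(K^{-37})$. Dividing by $\|x\|$ adds $O(\omega^2K^2)$. This proves the first part of (H$_t$).

Let $x$ belong to a retired ring $i$. For every neuron, $s_r\langle V_r(t)-V_r(0),e_*\rangle\ge0$. Multiplying all these displacements by $4K/M_i<1$ can only decrease $y_xF_t(x)$. After this change, the three estimates above apply to $x$, with $M_i$ replaced by $4K$. Retirement occurs only after time $K^3$, so (4) and Lemma A.1 give a margin of at least $4K-O(1)\ge3K$. This completes the induction.

*Proof of Theorem 4.1.* The rings that are always fresh have mass $3/40-o(1)$. By (4), the margin of each of their points and the margin of its hub sum to $o(1)$. By convexity, the two losses sum to at least $2\log2-o(1)$. Each hub outweighs its rings, so the population loss exceeds $1/15$.

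Next, $K\delta_0^{-2}=SK^{57}\le S^{1+\zeta}$. From that time on, Lemma A.1 and (4) give every fresh ring point a margin of at most $-0.8+o(1)$. All these points are misclassified. The events of Section A.1 have probability $1-o(1)$, which proves the theorem. ∎

## B Proofs for the Upper Bound

In this appendix, $e_1,\dots,e_k$ is the standard basis of $\mathbb R^k$, and $a_r=(a_{i,r})_{i\in[k]}$.

### B.1 The Kernel Margin

For $(x,y)$ in the support of $\mathcal D$ and $i\ne y$, consider the matrix-valued function
$$g\mapsto(e_y-e_i)x^\top1_{\langle g,x\rangle\ge0}$$
in Gaussian $L^2$. Let $\Psi$ be the element of least norm in the closed convex hull of these functions, and put $\gamma=\|\Psi\|\le1$. Its inner product with each of them is at least $\gamma^2$. By convexity, almost every $g$ satisfies $\|\Psi(g)\|_F\le\sqrt2$ and $\|\Psi(g)^\top a\|\le2\|a\|_\infty$ for all $a$.

**Lemma B.1.** *We have $\gamma^2\ge c\,\delta\,(kl)^{-5/4}$.*

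*Proof.* Write $u=\langle x,x'\rangle$. A convex combination of the functions above has squared norm
$$\sum_i\iint H(u)\,d(\mu_i-\nu_i)\,d(\mu_i-\nu_i),\qquad H(u)=\frac u4+\frac{u\arcsin u}{2\pi}.$$
Here $\mu_i$ is a positive measure on class $i$, and $\nu_i$ is a positive measure on the other classes. Each of the two families has total mass one.

All Taylor coefficients of $H$ are nonnegative, and that of $u^{2j}$ is at least $cj^{-3/2}$. Powers of $u$ are positive semidefinite kernels. We may therefore keep only the powers $u^{2j}$ with $J\le j\le2J$, where $J=\lceil2\log(4kl)/\delta^2\rceil$.

These powers are at least $e^{-J\delta^2/16}$ within a component and at most $e^{-J\delta^2}$ across classes. By Cauchy–Schwarz over the $kl$ components, each power contributes at least
$$e^{-J\delta^2/16}/(kl)-2e^{-J\delta^2}\ge c(kl)^{-9/8}.$$
Their coefficients sum to at least $c/\sqrt J$, which proves the claim. ∎

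### B.2 Coupling

Put $v=\sqrt m\,w$, so that SGD on $v$ has step size $\bar\eta$. Let $\mathcal J(x,v)$ be the Jacobian of $f(x)$ in $v$. By homogeneity, $f(x)=\mathcal J(x,v)v$. Define
$$D_r=\frac{\Psi(g_r)^\top a_r}{\sqrt m},\qquad \xi=\frac{200\Lambda}{\gamma^2S},\qquad \xi'=C'\xi\log^{3/2}k,$$
where $C'$ is a large absolute constant. The assumption on $S$ and Lemma B.1 give $\xi'\le\gamma^2/400$.

Call $r$ *unstable* at $x$ if $|\langle g_r,x\rangle|\le\xi\|a_r\|_\infty$. Call $(x,y)$ *good* if, for all $i\ne y$,
$$(e_y-e_i)^\top\mathcal J(x,v^{(0)})D\ge\tfrac34\gamma^2,\qquad |f^{(0)}_y(x)-f^{(0)}_i(x)|\le\Lambda,\qquad \frac1m\sum_{r\text{ unstable}}\|a_r\|_\infty^2\le\xi'.$$

The first expression is an average of independent terms with mean at least $\gamma^2$ and $q$-th absolute moments at most $q!\,C^q\gamma^2$ for $q\ge2$. The terms in the third have moments at most $q!\,(C\log k)^{q+1/2}\xi$. Bernstein's inequality bounds the two failure probabilities by $2e^{-cm\gamma^2}$ and $2e^{-cm\xi}$. Given the $g_r$, the difference in the second expression is a centered Gaussian. Its variance is at most $2$ except with probability $e^{-cm}$.

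Since $m\ge S^2$, a fixed example is bad with probability $O(ke^{-\Lambda})$. Also, $\|D\|\le2\gamma$ and $\|a\|_{\rm op}^2\le2m$ except with probability $O(e^{-\Lambda})$, by Bernstein's inequality and the standard bound for Gaussian matrices.

By Markov's inequality, with probability at least $1-p/4$ these two bounds hold and bad examples have mass at most $\min\{\varepsilon/2,\,p/(4BT)\}$. Fix such an initialization, and condition $\mathcal D$ on the good examples. This costs at most $p/4$ in confidence and $\varepsilon/2$ in error.

For an example with softmax vector $o$, let $q=1-o_y$. Let $\hat q_t$ and $\hat L_t$ be the averages of $q$ and of the loss over batch $t$.

**Lemma B.2.** *For all $t\le T$ and all $r$,*
$$\|w_r^{(t)}-w_r^{(0)}\|\le\sigma\xi\|a_r\|_\infty,\qquad \|v^{(t)}-v^{(0)}\|\le\frac{25\Lambda}\gamma,\qquad \bar\eta\sum_{s<t}\hat L_s\le\frac{169\Lambda^2}{\gamma^2}.$$

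*Proof.* We use induction, following [5]. While the first bound holds, only unstable neurons can change activation. Hence
$$(e_y-e_i)^\top\mathcal J(x,v^{(s)})D\ge\tfrac34\gamma^2-4\xi'\ge\tfrac12\gamma^2,\tag{11}$$
$$(e_y-e_i)^\top\mathcal J(x,v^{(s)})v^{(0)}\ge-\Lambda-2S\xi\xi'\ge-2\Lambda.$$
So the model linearized at $v^{(s)}$ has loss at most $ke^{-\Lambda}\le1/T$ at the point $\bar v=v^{(0)}+6\Lambda\gamma^{-2}D$.

The linearized loss is convex. At $v^{(s)}$ it has the same value and gradient as the true loss. The squared norm of the batch gradient is at most $4\hat q_s^2\le4\hat L_s$. Expanding $\|v^{(s+1)}-\bar v\|^2$ and summing, with $\bar\eta\le1/4$, gives
$$\|v^{(t)}-\bar v\|^2+\bar\eta\sum_{s<t}\hat L_s\le\|v^{(0)}-\bar v\|^2+1\le(13\Lambda/\gamma)^2.$$
This proves the last two bounds.

The negative gradient on an example is $\sum_{i\ne y}o_i\mathcal J^\top(e_y-e_i)$. By (11),
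$$\frac{\gamma^2}2\,\bar\eta\sum_{s<t}\hat q_s\le\langle v^{(t)}-v^{(0)},D\rangle\le50\Lambda.$$
Step $s$ moves $w_r$ by at most $2\eta\hat q_s\|a_r\|_\infty$. The first bound follows from the definition of $\xi$. ∎

### B.3 Convergence

*Proof of Theorem 4.2.* Let $L_t$ and $Q_t$ be the population averages of the loss and of $q$ at step $t$. By (11), $\|\nabla L_t\|\ge\gamma Q_t/4$.

In one step, the output differs from its linearization only through unstable neurons. The difference is at most $2\bar\eta\hat q_t\xi'$ in each coordinate. As a function of the output, the loss has a gradient of $\ell_1$ norm $2q$ and a Hessian bounded by $I$. Conditioning on the past therefore gives
$$\mathbb E_tL_{t+1}\le L_t-\bar\eta\Big(\frac{\gamma^2}{16}-4\xi'\Big)Q_t^2+O(\bar\eta^2)\le L_t+O(\bar\eta^2).$$

Also, $|L_{t+1}-L_t|=O(\bar\eta)$, and all losses are $O(\Lambda/\gamma)$ by Lemma B.2. Apply Azuma's inequality to $\sum_t(L_t-\hat L_t)$ and to the increments of $L_t$. With probability at least $1-p/4$,
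$$\min_{t<T}L_t\le\frac{169\Lambda^2}{\gamma^2\tau}+O\Big(\frac\Lambda\gamma\sqrt{\frac\Lambda T}\Big),\qquad
L_T\le\min_{t<T}L_t+O\Big(\frac{\tau^2}T+\tau\sqrt{\frac\Lambda T}\Big).$$
The choices of $\tau$ and $T$ give $L_T\le\varepsilon/4$. A misclassified example has loss at least $\log2$, so the error on good examples is at most $\varepsilon/2$. Adding the bad examples completes the proof. ∎
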